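# Linear Prompt-Dependent Ranking without a Link Function: Near-Parametric Rates from Many Crossing Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contextual Bradley–Terry–Luce (BTL) model assumes that the ranking of $M$ language models is induced by utilities linear in the prompt covariates, and that votes follow a logistic curve in those utilities. We drop the second assumption and let the relation between utilities and win rates change arbitrarily with the prompt. From $L$ independent votes on uniformly random pairs, with bounded covariates of fixed dimension, we construct rank confidence sets with finite-sample coverage for all models and prompts simultaneously. We also determine their optimal length under regularity conditions: the prompt density and the slopes of the win rates are bounded above and below, the utilities are dispersed and cross often, and $L/M$ exceeds a power of $\log L$. The mean length of our sets is then at most $M^{3/2}L^{-1/2}+ML^{-1/3}$, up to logarithmic factors. A matching lower bound holds at every regular BTL instance, and its first term is unavoidable even when the BTL model is known to hold. For regular instances with $L\le M^3$, giving up the likelihood therefore costs only logarithmic factors.

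## 1 Introduction

A ranking estimated from pairwise comparisons is an ordinal object, but its uncertainty is usually computed from a cardinal model. That model specifies how often each alternative beats each other one. A decision maker who only needs the order thus relies on assumptions about quantities that play no part in the decision.

Leaderboards for large language models (LLMs) are a case in point. Avelar Menendez, Liu and Dai (2026) construct confidence sets for prompt-dependent ranks in a contextual BTL model with linear utilities. Their guarantees are asymptotic, for a fixed prompt and a fixed number of models. They name two open theoretical directions: letting the number of models grow, and keeping validity under misspecification. The second matters because voters are more reliable on some prompts than on others. Section 2.4 shows that this alone can drive the coverage of likelihood-based sets to zero, even when the ranking is exactly linear.

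Classical theory suggests that the repair is expensive. With two models and a link that depends freely on the prompt, the problem is essentially the binary response model of Manski (1975). There the maximum score estimator converges at rate $L^{-1/3}$ (Kim and Pollard, 1990), and the semiparametric information is zero (Chamberlain, 1986).

This paper shows that a large number of models pays for the robustness. On a crowded leaderboard, each model is nearly tied with many others at a typical prompt. Near-tied models have nearly equal win rates when the link has bounded slope, so their votes can take the place of the link. Under our regularity conditions, and up to logarithms, the optimal resolution on the utility scale is

$$\delta=\sqrt{M/L}+L^{-1/3}.\tag{1}$$

The first term is the parametric rate, and it dominates when $L\le M^3$.

The main difficulty is to certify this accuracy for every model while assuming only the order. Each model is located through its neighbors, which may themselves be misplaced, and coverage cannot depend on a bound for the unknown slopes. We resolve this with a level-set argument. If the data pass a convex test, any group of badly misplaced models requires a group twice as large that is misplaced by slightly less. This cannot continue for more than about $\log_2M$ steps.

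There are three contributions.

- We construct rank confidence sets that cover all models and prompts in finite samples. Beyond the sampling design, coverage requires only that win rates respect a linear ranking.
- For regular instances with polylogarithmically many votes per model, we estimate all utilities, up to a common shift and scale, with error $O(\delta\log L)$. The sets then have mean length at most $M\delta$ up to logarithms. In fixed dimension, the method uses only explicit updates and convex programs of polynomial size.
- At every regular BTL instance, we prove a lower bound of order $M\delta$ for link-free procedures, and of order $M^{3/2}L^{-1/2}$ for procedures that assume BTL.

Section 2 formulates the problem, Section 3 gives the method, and Section 4 states the guarantees. Sections 5–7 discuss decisions, related work and limitations. Proofs are in the Appendix.

## 2 Problem Formulation

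### 2.1 Contextual Preferences without a Link

There are $M\ge2$ models and $L\ge3$ independent, identically distributed votes. Vote $l$ has a covariate $x_l$ with unknown law $\mu$ on $\mathcal X=[-1,1]^d$, where $d\ge1$ is fixed. An ordered pair $(i_l,j_l)$ of distinct models is drawn uniformly and independently of $x_l$. The outcome $y_l\in[-1,1]$ is the result for model $i_l$, for example $1$ for a win, $0$ for a tie and $-1$ for a loss. The net win rate of model $i$ is

$$b_i(x)=\mathbb E[y_l\mid x_l=x,\ i_l=i].$$

Put $p=d+1$ and $\bar x=(1,x)$. An array $B=(\beta_1,\dots,\beta_M)$ of vectors in $\mathbb R^p$ defines utilities $\theta_i(x)=\bar x^\top\beta_i$.

**Assumption 1 (Linear Ranking).** For all $x\in\mathcal X$ and all $i,k$, if $\theta_i(x)\ge\theta_k(x)$ then $b_i(x)\ge b_k(x)$.

This holds if the expected outcome of $i$ against $j$ is $F_x(\theta_i(x)-\theta_j(x))$, with each $F_x$ odd and nondecreasing. The dependence of $F_x$ on $x$ need only be measurable. The contextual BTL model has $y_l=\pm1$ and $F_x(t)=\tanh(t/2)$.

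### 2.2 Prompt-Dependent Rankings

The rank of model $i$ is $r_i(x)=1+\#\{k:\theta_k(x)>\theta_i(x)\}$. Ranks are unchanged by a common shift or a positive rescaling of $B$, so we measure errors modulo the subspace

$$\mathcal G(B)=\{(\gamma+\lambda\beta_i)_{i\le M}:\gamma\in\mathbb R^p,\ \lambda\in\mathbb R\}.$$

We identify $v\in\mathbb R^p$ with the affine function $v(x)=\bar x^\top v$. We write $|v|$ for its Euclidean norm and $\|v\|$ for its $\ell_1$ norm. Then $\|v\|=\max_{\mathcal X}|v(x)|$, and the maximum is attained at a corner of $\mathcal X$. For an array $D=(D_1,\dots,D_M)$, let

$$\|D\|_\infty=\max_i\|D_i\|,\qquad \|D\|_2^2=\frac1M\sum_i|D_i|^2.$$

Orthogonality of arrays refers to $\|\cdot\|_2$.

### 2.3 Ranking Inference Targets

We seek integer intervals $\mathcal R_i(x)$ such that

$$\mathbb P\big(r_i(x)\in\mathcal R_i(x)\text{ for all }i\text{ and all }x\in\mathcal X\big)\ge1-\alpha.\tag{2}$$

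Their *mean length* is

$$\mathrm{Len}=\frac1M\sum_i\int\big(|\mathcal R_i(x)|-1\big)\,d\mu(x).$$

### 2.4 Illustrative Example: Prompt-Dependent Reliability

Take two models, $x$ uniform on $[-1,1]$, and $\theta_1(x)-\theta_2(x)=x$. Let $\sigma$ be the logistic function. Suppose model 1 wins with probability $\sigma(x)$ for $x\le0$ and $\sigma(2x)$ for $x>0$. Assumption 1 holds.

The fitted BTL difference converges to an affine function $\gamma_0+\gamma_1x$. By the score equation, $\mathbb E\,\sigma(\gamma_0+\gamma_1x)$ equals the overall win probability, which exceeds $1/2$. Symmetry of $x$ gives $\gamma_0>0$. At any fixed prompt slightly below zero, the Wald-based rank set of model 1 is therefore $\{1\}$ with probability tending to one. Its true rank there is 2.

## 3 Methodology

Split the votes into three parts of nearly equal size. The first two produce an estimate, and the third certifies it. The constant $\kappa\ge2$ below is the regularity constant of Section 4. Neither it nor any other tuning constant affects coverage.

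### 3.1 Estimation with Pairwise Comparisons

**Initialization.** Partition $\mathcal X$ into cubes of side $\varepsilon_0$. In each cube, let $\hat b_i$ be the average of $y_l$ over the first-part votes with $i_l=i$, or zero if there are none. Find $B^0$ with $\|B^0\|_\infty\le1$ such that, for each cube and pair, the value of $\theta_i^0-\theta_k^0$ at the center of the cube lies within $2\kappa^2\varepsilon_0$ of the segment joining

$$(\hat b_i-\hat b_k)/\kappa\quad\text{and}\quad\kappa(\hat b_i-\hat b_k).$$

This is a linear program. If it is infeasible, put $B^0=0$.

**Exchange with neighbors.** Take geometrically decreasing bandwidths $h_0,h_1,\dots$, and run one round for each $h_t\ge h_{\min}$. Divide the second part into batches of equal size $L'$, one per round. In round $t$, define

$$\Phi_{ik}(x)=\mathbf 1\big\{|\theta_i^t(x)-\theta_k^t(x)|\le h_t,\ \ |\nabla\theta_i^t-\nabla\theta_k^t|\ge s_0\big\},$$

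and set $B^{t+1}=B^t+\omega g$, where

$$g_i=\frac1{L'h_t}\sum_{l\in\text{batch }t}y_l\,\bar x_l\Big(\mathbf 1\{i_l=i\}\sum_k\Phi_{ik}(x_l)-\Phi_{i\,i_l}(x_l)\Big).\tag{3}$$

Here $s_0,\omega>0$ are constants. The update resembles Elo, except that a winner takes its points from its neighbors on the leaderboard at that prompt. Denote the last iterate by $\hat B$ and its utilities by $\hat\theta_i$.

### 3.2 Certifying Utility Differences

Choose $h>0$ and $a\in(0,1]$, and set

$$T=\lceil\log_2M\rceil+1,\qquad \varepsilon=\frac a{16pT},\qquad J=\lceil2/\varepsilon\rceil^d,\qquad \Gamma=\frac{2^{p+13}J}{a^3}.$$

Let $z_1,\dots,z_J$ be the centers of a partition of $\mathcal X$ into congruent cubes, and let $U_q=\{x\in\mathcal X:|x-z_q|_\infty\le\varepsilon\}$. Define

$$G_{ik}(x)=\mathbf 1\big\{h\le\hat\theta_k(x)-\hat\theta_i(x)\le2h,\ \ |\nabla\hat\theta_k-\nabla\hat\theta_i|\ge a\big\}.$$

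Summing over the third part of the votes, form the $M\times M$ matrices

$$W^q_{ik}=\sum_l\mathbf 1\{x_l\in U_q\}\,G_{ik}(x_l)\,y_l\,\big(\mathbf 1\{i_l=k\}-\mathbf 1\{i_l=i\}\big).$$

The entry $W^q_{ik}$ measures whether $k$ wins more than $i$ where the estimate places $k$ just above $i$.

**Noise level.** For a matrix $Z$, let $\|Z\|_\star$ be the largest of its operator norm and the absolute values of its row sums and column sums. Put $\deg_i(x)=\sum_k(G_{ik}(x)+G_{ki}(x))$, and

$$N=1\vee\max_{i,\,x\in\mathcal X}\deg_i(x),\qquad F=\max_i\sum_l\deg_i(x_l),$$

$$u=\log\frac{7MJ}{\min(\alpha,1/L)},\qquad \eta=3\sqrt{NFu/M}+6Nu.$$

For fixed $d$, the number $N$ can be computed in polynomial time from an arrangement of $O(M^2)$ hyperplanes.

**Definition.** The estimate is *certified* if there are matrices $P^q$ and symmetric, entrywise nonnegative matrices $Q^q$, for $q\le J$, such that:

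- **(C1)** For all $q,i,k$, we have $\|P^q-W^q\|_\star\le\eta$, $\ P^q_{ik}\ge\Gamma\eta Q^q_{ik}$, and $\sum_{q'}Q^{q'}_{ik}\le1/M$.
- **(C2)** For every model $i$ and corner $v$ of $\mathcal X$,
$$\sum_{q:\,|z_q-v|_\infty\le1/(4T)}\ \sum_kQ^q_{ik}\ge a.$$
- **(C3)** For every $D\perp\mathcal G(\hat B)$,
$$\sum_{q,i,k}Q^q_{ik}\big(D_i(z_q)-D_k(z_q)\big)^2\ge aM\|D\|_2^2.$$

For given $\hat B$, this is a semidefinite feasibility problem.

### 3.3 Confidence Sets for Ranks

Put $R=h/\varepsilon$ if the estimate is certified, and $R=\infty$ otherwise. A pair is *resolved* at $x$ if its estimated utilities differ by more than $2R$. Following Mogstad et al. (2024), let $n_i^-(x)$ and $n_i^+(x)$ count the models resolved above and below $i$, and report

$$\mathcal R_i(x)=\{n_i^-(x)+1,\dots,M-n_i^+(x)\}.\tag{4}$$

## 4 Theoretical Guarantees

### 4.1 Rate of the Utility Estimation

The next three assumptions are used for rates. They are not used for coverage. We call an instance *regular* if it satisfies them.

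**Assumption 2 (Bounded Density and Slopes).** The law $\mu$ has a density with values in $[1/\kappa,\kappa]$, and $\|B\|_\infty\le1$. Whenever $\theta_i(x)\ge\theta_k(x)$,
$$\kappa^{-1}\big(\theta_i(x)-\theta_k(x)\big)\le b_i(x)-b_k(x)\le\kappa\big(\theta_i(x)-\theta_k(x)\big).$$

**Assumption 3 (Dispersion).** For every $x\in\mathcal X$ and interval $I$, at most $\kappa(M|I|+\log M)$ of the utilities $\theta_k(x)$ lie in $I$. Also, $\sum_{i\ne k}\|\beta_i-\beta_k\|^{-1}\le\kappa M^2$.

Call $x$ an *$s$-crossing* of $i$ and $k$ if $\theta_i(x)=\theta_k(x)$, $|\nabla\theta_i-\nabla\theta_k|\ge s$ and $|x|_\infty\le1-s$.

**Assumption 4 (Crossing Richness).**

(a) Let $i$ be a model, $v$ a corner, $r\in[1/(8T),1/4]$ and $s=(r/\kappa)^\kappa$. Then at least $sM$ models have an $s$-crossing $x$ with $i$ such that $|x-v|_\infty\le r$.

(b) There are sets $X_{ik}=X_{ki}$, possibly empty, each consisting of at most $\kappa$ points that are $(1/\kappa)$-crossings of $i$ and $k$, such that
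$$\frac1{M^2}\sum_{i,k}\sum_{x\in X_{ik}}\big(D_i(x)-D_k(x)\big)^2\ge\frac{\|D\|_2^2}\kappa\qquad\text{for all }D\perp\mathcal G(B).$$

Assumption 2 implies Assumption 1 and requires no continuity in $x$. Its slope condition holds with $\kappa=5$ in the BTL model when $\|B\|_\infty\le1$. Assumption 4(b) replaces the usual condition on the Fisher information. It says that only shifts and rescalings leave the crossings in place. Assumptions 3 and 4 hold for a natural class of random leaderboards.

**Proposition 1.** *Let $\beta_1,\beta_2,\dots$ be independent draws from a law supported on a Euclidean ball inside $\{\|\beta\|\le1\}$, with density bounded above and away from zero on that ball. There is a $\kappa$, depending only on this law, such that Assumptions 3 and 4 hold with probability tending to one as $M\to\infty$.*

**Theorem 1.** *There are $K$ and tuning constants, depending only on $(d,\kappa)$ and with $h_{\min}$ a constant multiple of $\delta\log L$, for which the following holds. If the instance is regular and $L\ge KM\log^KL$, then with probability at least $1-1/L$ there are $\gamma\in\mathbb R^p$ and $\lambda\in[1/K,K]$ such that*
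$$\max_i\|\hat\beta_i-\gamma-\lambda\beta_i\|\le K\delta\log L.$$

### 4.2 Statistical Inference for Ranks

**Theorem 2.** *Suppose the sampling design of Section 2.1 and Assumption 1 hold. Then the sets (4) satisfy (2). This is true for every $M$, $L$, $\mu$, $h$ and $a$, and for every estimate $\hat B$ computed from the first two parts of the votes.*

Theorem 2 allows the procedure to return the full range $\{1,\dots,M\}$. The next result shows that the sets are short at regular instances.

**Theorem 3.** *There are $K=K(d,\kappa,\alpha)$ and choices of $h$ and $a$, depending only on $(d,\kappa,\alpha,M,L)$ and with $J\le K\log^KL$, for which the following holds. Suppose the instance is regular, $L\ge KM\log^KL$, and $\hat B$ is the estimate of Theorem 1. With probability at least $1-3/L$, simultaneously for all $x\in\mathcal X$:*

- *every pair with $|\theta_i(x)-\theta_k(x)|>K\delta\log^KL$ is resolved;*
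- *every model has $|\mathcal R_i(x)|\le K(M\delta+1)\log^KL$.*

*Moreover, $\mathbb E[\mathrm{Len}]\le KM\delta\log^KL$.*

### 4.3 Lower Bounds and the Threshold

The lower bounds need only *pointwise coverage*, meaning that $\mathbb P(r_i(x)\in\mathcal R_i(x))\ge1-\alpha$ for each $i$ and $x$ separately.

**Theorem 4.** *Let $\alpha\le1/4$ and $L\ge M$. Consider any procedure that returns integer intervals, and evaluate it at any regular contextual BTL instance. There is $c=c(d,\kappa)>0$ such that:*

*(a) if the procedure has pointwise coverage under every contextual BTL law, then $\mathbb E[\mathrm{Len}]\ge cM^{3/2}L^{-1/2}$;*

*(b) if it has pointwise coverage under every law satisfying Assumption 1, then $\mathbb E[\mathrm{Len}]\ge cM\delta$.*

At regular BTL instances, Theorems 3 and 4 give the following orders, up to logarithms.

| Number of votes | Optimal mean length without a link | Lower bound assuming BTL |
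|---|---|---|
| $KM\log^KL\le L\le M^3$ | $M^{3/2}L^{-1/2}$ | $M^{3/2}L^{-1/2}$ |
| $L\ge\max(M^3,KM\log^KL)$ | $ML^{-1/3}$ | $M^{3/2}L^{-1/2}$ |

In the second row, $ML^{-1/3}\le1$. The cube-root penalty therefore begins only when the sets already contain at most polylogarithmically many ranks.

## 5 Decision Implications

Under the conditions of Theorem 1, routing each prompt to the model with the largest $\hat\theta_i(x)$ loses $O(\delta\log L)$ in win rate, uniformly over $\mathcal X$ and with probability at least $1-1/L$. This follows from the upper slope bound in Assumption 2.

Because (2) is simultaneous, a decision maker may choose prompts and models after seeing the leaderboard. The proof of Theorem 2 also covers extreme prompts. If the threshold $2R$ is replaced by $2R\max(1,|x|_\infty)$, the sets cover the ranks induced by $B$ at every $x\in\mathbb R^d$. Whether voters follow those ranks outside $\mathcal X$ remains a modeling assumption.

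## 6 Related Work

**Ranking LLMs from human preferences.** The closest work is Avelar Menendez, Liu and Dai (2026), from which we take the class of linear prompt-dependent rankings and the inferential question. Other extensions change the utilities and retain a specified link. They include smooth utilities (Wang et al., 2024), low-rank task structure (Li, Simchi-Levi and Sun, 2026) and nonparametric covariate effects (Luo et al., 2026). Frauen et al. (2026) give nonparametric inference for scores averaged over prompts. Our target is the rank at each prompt.

**Statistical inference for ranks.** The passage from resolved pairs to rank sets follows Mogstad et al. (2024). Khosravi and Huo (2026) develop anytime-valid rank sets. Ranking by win rates without a parametric model, in the absence of covariates, is studied by Shah and Wainwright (2018). Testing an arbitrary estimate on held-out data is in the spirit of Wasserman, Ramdas and Balakrishnan (2020). Our level-set argument adapts the idea of De Giorgi (1957), and Assumption 4(b) is a quantitative form of rigidity under parallel redrawing (Whiteley, 1996).

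**Choice models with unknown links.** Assumption 1 is a version of the rank-order property of Manski (1975) and Fox (2007). Root-$L$ rates are known when a single monotone link applies at all covariate values (Han, 1987; Sherman, 1993). With heteroskedasticity, Horowitz (1992) improves on the cube-root rate by assuming smoothness. Rosen and Ura (2025) give finite-sample inference in the binary maximum score model. Update (3) is related to the gradient of Horowitz's smoothed score, and its shrinking bands are borrowed from margin-based learning (Balcan, Broder and Zhang, 2007). To our knowledge, the rate (1), in which the number of alternatives substitutes for smoothness, is new.

## 7 Conclusion and Discussion

For regular leaderboards with $KM\log^KL\le L\le M^3$, the assumption of a linear ranking supports rank inference at the BTL rate, up to logarithms. Coverage holds in finite samples and does not depend on regularity.

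The results have several limits. The constants and logarithmic powers are large and depend on $d$ and $\kappa$. We report no experiments and do not claim that the certificate, as tuned here, is informative at current sample sizes. Pairs must be sampled uniformly. The length bounds exclude discrete prompt tags and models that never cross their competitors, and in those cases the procedure may return trivial sets. Certificates for part of a leaderboard, nonuniform designs and growing dimension remain open.

## References

Avelar Menendez, A. R., Liu, Y. and Dai, X. (2026). Prompt-dependent ranking of large language models with uncertainty quantification. arXiv:2603.03336.

Balcan, M.-F., Broder, A. and Zhang, T. (2007). Margin based active learning. *COLT*.

Boucheron, S., Bousquet, O. and Lugosi, G. (2005). Theory of classification: a survey of some recent advances. *ESAIM: Probability and Statistics* 9.

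Chamberlain, G. (1986). Asymptotic efficiency in semi-parametric models with censoring. *Journal of Econometrics* 32.

De Giorgi, E. (1957). Sulla differenziabilità e l'analiticità delle estremali degli integrali multipli regolari. *Mem. Accad. Sci. Torino* 3.

Fox, J. T. (2007). Semiparametric estimation of multinomial discrete-choice models using a subset of choices. *RAND Journal of Economics* 38.

Frauen, D., Deviyani, A., van der Schaar, M. and Feuerriegel, S. (2026). Nonparametric LLM evaluation from preference data. arXiv:2601.21816.

Han, A. K. (1987). Non-parametric analysis of a generalized regression model. *Journal of Econometrics* 35.

Horowitz, J. L. (1992). A smoothed maximum score estimator for the binary response model. *Econometrica* 60.

Khosravi, H. and Huo, X. (2026). Rank confidence sequences: anytime-valid leaderboards. arXiv:2609.32211.

Kim, J. and Pollard, D. (1990). Cube root asymptotics. *Annals of Statistics* 18.

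Li, J., Simchi-Levi, D. and Sun, W. W. (2026). Low rank for rank: uncertainty-aware task-specific LLM ranking under sparse pairwise comparisons. arXiv:2605.29395.

Luo, Y., Fang, S., Han, R. and Xu, Y. (2026). Deep ranking with heterogeneous effects. arXiv:2604.16129.

Manski, C. F. (1975). Maximum score estimation of the stochastic utility model of choice. *Journal of Econometrics* 3.

Mogstad, M., Romano, J. P., Shaikh, A. M. and Wilhelm, D. (2024). Inference for ranks with applications to mobility across neighbourhoods and academic achievement across countries. *Review of Economic Studies* 91.

Rosen, A. M. and Ura, T. (2025). Finite sample inference for the maximum score estimand. *Review of Economic Studies*.

Shah, N. B. and Wainwright, M. J. (2018). Simple, robust and optimal ranking from pairwise comparisons. *Journal of Machine Learning Research* 18.

Sherman, R. P. (1993). The limiting distribution of the maximum rank correlation estimator. *Econometrica* 61.

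Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics* 12.

Wang, Z., Han, Y., Fang, E. X., Wang, L. and Lu, J. (2024). Confidence diagram of nonparametric ranking for uncertainty assessment in large language models evaluation. arXiv:2412.05506.

Wasserman, L., Ramdas, A. and Balakrishnan, S. (2020). Universal inference. *PNAS* 117.

Whiteley, W. (1996). Some matroids from discrete applied geometry. *Contemporary Mathematics* 197.

## Appendix A. Proofs

The constants $c,C>0$ may change from line to line. They depend only on $(d,\kappa)$, also on $\alpha$ in A.3, and only on the sampling law in A.5. Write $\theta_{ik}=\theta_i-\theta_k$, and similarly for other arrays.

### A.1 Proof of Theorem 1

#### A.1.1 Main Proof

By Assumption 2, $b_i-b_k=w_{ik}\theta_{ik}$ for functions $w_{ik}=w_{ki}$ with values in $[1/\kappa,\kappa]$. Applying Assumption 4(a) with $r=1/4$, at a corner where $|f(x)|$ is largest, gives the following fact.

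**(F)** For each $i$ and each $f\in\mathbb R^p$, at least $cM$ models have a $c$-crossing $x$ with $i$ at which $|f(x)|\ge\frac34\|f\|$.

In particular, the centered version of $B$ has $\|\cdot\|_2$-norm at least $c$. Let $\Pi$ be the orthogonal projection onto $\mathcal G(B)$, and let $\lambda(V)$ be the coefficient of $B$ in $\Pi V$. Since $\|B\|_\infty\le1$,

$$|\lambda(V)|+\|\Pi V\|_\infty\le C\|V\|_2.\tag{5}$$

Put $\lambda_t=\lambda(B^t)$ and $D^t=B^t-\Pi B^t$, so that $\theta^t_{ik}=\lambda_t\theta_{ik}+D^t_{ik}$.

*Step 1: initialization.* Fix a small constant $\varepsilon_0$. For $K$ large, the Chernoff and Hoeffding bounds show that, with probability at least $1-L^{-2}$, every $\hat b_i$ is within $\varepsilon_0$ of the $\mu$-average of $b_i$ on its cube. For a cube with center $z$, we then have

$$|\hat b_i-\hat b_k-\bar w\,\theta_{ik}(z)|\le2\kappa\varepsilon_0,$$

where $\bar w\in[1/\kappa,\kappa]$ is the average of $w_{ik}$ on the cube. Thus $B$ is feasible. Moreover, any feasible $B^0$ satisfies

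$$|\theta^0_{ik}(x)-w'\theta_{ik}(x)|\le C\varepsilon_0\quad\text{for all }x\in\mathcal X,\tag{6}$$

with some $w'=w'(i,k,x)\in[\kappa^{-2},\kappa^2]$.

At each crossing, (6) gives $|D^0_{ik}(x)|\le C\varepsilon_0$. Assumption 4(b) yields $\|D^0\|_2\le C\varepsilon_0$. By (F) with $f=D_i^0$, we have $\frac34\|D_i^0\|\le\|D_k^0\|+C\varepsilon_0$ for at least $cM$ indices $k$. Averaging over them gives $\|D^0\|_\infty\le C\varepsilon_0$. Finally, apply (6) to a pair and a prompt with $|\theta_{ik}(x)|\ge c$. For small $\varepsilon_0$, this gives $\lambda_0\in[1/(2\kappa^2),2\kappa^2]$.

*Step 2: the mean update.* Condition on the previous batches. Suppose that

$$\lambda_t\in[1/(4\kappa^2),4\kappa^2],\qquad \max_i|D_i^t|\le\rho,\qquad h_t=\zeta\rho,$$

where $\zeta\le1$ and $\rho$ is below a small constant. Define

$$H_{ik}=\frac{\mathbb E[\Phi_{ik}w_{ik}\bar x\bar x^\top]}{\lambda_th_t},\qquad (\mathcal LV)_i=\frac1M\sum_kH_{ik}(V_i-V_k).$$

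Lemma 1(i) below gives $\mathbb E\Phi_{ik}\le Ch_t$, so $0\preceq H_{ik}=H_{ki}\preceq CI$. From (3),

$$\mathbb Eg_i=\frac1{Mh_t}\sum_k\mathbb E[\Phi_{ik}(b_i-b_k)\bar x]=-(\mathcal LD^t)_i+O(h_t).\tag{7}$$

Here we used $\lambda_t\theta_{ik}=\theta^t_{ik}-D^t_{ik}$, and $|\theta^t_{ik}|\le h_t$ on the support of $\Phi_{ik}$.

We next bound $\mathcal L$ from below. Choose the constant $s_0$ so that every pair appearing in (F) or in Assumption 4(b) has $|\nabla\theta^t_{ik}|\ge s_0$ for small $\rho$. At any of their crossings $x^*$, we have $|\theta^t_{ik}(x^*)|\le C\rho$. Let $r$ be a small constant, and let $\rho$ be small relative to $r$. Lemma 1(ii) gives, for all $f\in\mathbb R^p$,

$$f^\top H_{ik}f\ge cr^{d-1}\min_{|x-x^*|\le r}f(x)^2\ge cr^{d-1}\big(\tfrac12f(x^*)^2-r^2|f|^2\big).$$

Sum this over the crossings in (F), and separately over those in Assumption 4(b). For $r$ sufficiently small, we obtain

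$$\frac1M\sum_kH_{ik}\succeq cI\ \text{ for all }i,\qquad \langle V,\mathcal LV\rangle\ge c\|V\|_2^2\ \text{ for }V\perp\mathcal G(B).\tag{8}$$

The constants in (7) and (8) do not depend on $\zeta$ or $\rho$.

*Step 3: the noise.* Suppose $h_t\ge\delta\log L$. Note that $M\le L\delta^2$ and $L\delta^3\ge1$. By Assumption 3,

$$\sum_k\Phi_{ik}(x)\le N_t:=C(M\rho+\log M)\le C_\zeta Lh_t\delta^2.$$

Before normalization, each summand in (3) has norm at most $CN_t$ and second moment at most $CN_th_t$. There will be $O(\log L)$ rounds, so $L'\ge cL/\log L$. Bernstein's inequality gives, with probability at least $1-L^{-2}$,

$$\|g-\mathbb Eg\|_\infty\le C\bigg(\sqrt{\frac{N_t\log L}{L'h_t}}+\frac{N_t\log L}{L'h_t}\bigg)\le C'_\zeta\,\delta\log L.$$

The last step uses $\delta\log L\le1$, which holds for $K$ large. Take $h_{\min}=(1+C'_\zeta)\delta\log L$. Then $g=-\mathcal LD^t+\xi$ with $\|\xi\|_\infty\le Ch_t$, where $C$ does not depend on $\zeta$.

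*Step 4: contraction.* We have $D^{t+1}=(I-\Pi)(D^t-\omega\mathcal LD^t+\omega\xi)$. The operator $\mathcal L$ is bounded in $\|\cdot\|_2$. For a small constant $\omega$, the second part of (8) therefore gives

$$\|D^{t+1}\|_2\le(1-c\omega)\|D^t\|_2+C\omega h_t.$$

For individual models, use the first part of (8) on the diagonal terms of $\mathcal L$, the bound $H_{ik}\preceq CI$ on the other terms, and (5) on the projection. This gives

$$\max_i|D_i^{t+1}|\le(1-c\omega)\max_i|D_i^t|+C_1\omega\|D^t\|_2+C\omega h_t.$$

Hence $\Psi_t=\max_i|D_i^t|+(2C_1/c)\|D^t\|_2$ satisfies

$$\Psi_{t+1}\le(1-c\omega/2)\Psi_t+C_2\omega h_t.$$

Set $\zeta=\min\{1,c/(4C_2)\}$, $\rho_t=\rho_0(1-c\omega/4)^t$ and $h_t=\zeta\rho_t$. Then $\Psi_t\le\rho_t$ implies $\Psi_{t+1}\le\rho_{t+1}$. By (5), $|\lambda_{t+1}-\lambda_t|\le C\rho_t$, and these bounds sum to $O(\rho_0)$.

Choose $\rho_0$ small enough for Step 2 to apply and for $\lambda_t$ to remain in its interval. Then choose $\varepsilon_0$ so that $\Psi_0\le\rho_0$. The induction ends after $O(\log L)$ rounds with $\Psi\le h_{\min}/\zeta$. A union bound over the rounds completes the proof. ∎

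#### A.1.2 Auxiliary Lemma

**Lemma 1.** *Let $\mu$ have a density with values in $[1/\kappa,\kappa]$, let $f$ be affine, and let $I$ be an interval.*

*(i) We have $\mu\{f\in I\}\le C|I|/|\nabla f|$ and $\mu\{|f|\le t\}\le Ct/\|f\|$ whenever the denominators are nonzero.*

*(ii) Suppose the ball $\{|x-x^*|\le r\}$ lies in $\mathcal X$, $\ 0<s\le|\nabla f|\le C$, and $I\cup\{f(x^*)\}\subset[-sr/4,sr/4]$. Then the part of the ball on which $f\in I$ has $\mu$-measure at least $cr^{d-1}|I|$.*

*Proof.* The set $\{f\in I\}$ is a slab of width $|I|/|\nabla f|$, which gives the first bound. If $|f|\le t$ somewhere on $\mathcal X$, then $\|f\|\le t+2\sqrt d\,|\nabla f|$. So either $\|f\|\le2t$ or $|\nabla f|\ge c\|f\|$, and the second bound follows in both cases.

In (ii), each hyperplane $\{f=t\}$ with $t\in I$ passes within $r/2$ of $x^*$. It therefore meets the ball in a disc of radius at least $r/2$. Integrate over $t$. ∎

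### A.2 Proof of Theorem 2

#### A.2.1 Main Proof

Condition on $\hat B$. By Lemma 2 below, with probability at least $1-\alpha$ we have $\|W^q-\mathbb EW^q\|_\star\le\eta$ for all $q$. Work on this event. If the estimate is not certified, there is nothing to prove. Otherwise, the matrices $Z^q=P^q-\mathbb EW^q$ satisfy $\|Z^q\|_\star\le2\eta$.

Write $\beta_i=\gamma+\lambda\hat\beta_i+D_i$ with $D\perp\mathcal G(\hat B)$. We claim that

$$\|D\|_\infty<\lambda R.\tag{9}$$

This implies $\lambda>0$, and then $\hat\theta_{ik}(x)>2R$ implies $\theta_{ik}(x)>0$. All resolved pairs are thus correctly ordered, which gives (2).

Suppose that (9) fails. If $n$ is the size of the third part of the votes, then

$$\mathbb EW^q_{ik}=\frac nM\int_{U_q}G_{ik}\,(b_k-b_i)\,d\mu.\tag{10}$$

If $D=0$, then $\lambda\le0$, and Assumption 1 makes every entry in (10) nonpositive. Summing a row and using (C1) and (C2) gives $\Gamma\eta a\le2J\eta$, which is false.

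So $D\ne0$. Multiplying $B$ by a positive number, we may assume that $\|D\|_\infty=R$ and $\lambda\le1$. Where $G_{ik}=1$, we have $\theta_{ik}\ge D_{ik}-2h$. Assumption 1, (10) and (C1) therefore give

$$D_i-D_k\ge2h\ \text{ on }U_q\quad\Longrightarrow\quad Z^q_{ik}\ge\Gamma\eta Q^q_{ik}.\tag{11}$$

Recall that $h=\varepsilon R$, and note that each $D_i$ is $R$-Lipschitz for $|\cdot|_\infty$. For $t=0,\dots,T$, define

$$\tau_t=\frac R2\Big(1+\frac tT\Big),\qquad V_t=\{i:\|D_i\|\ge\tau_t\}.$$

*Case 1: $|V_0|>aM/2$.* Then $\|D\|_2^2\ge aR^2/(8p)$, and (C3) gives

$$\sum_{q,i,k}Q^q_{ik}D_{ik}(z_q)^2\ge\frac{a^2MR^2}{8p}.$$

Put $\tau=aR/(4\sqrt p)$. The total $Q$-weight is at most $M$, so terms with $|D_{ik}(z_q)|\le\tau$ contribute at most half of this lower bound. Every squared difference is at most $4R^2$, and each $Q^q$ is symmetric. The triples with $D_{ik}(z_q)>\tau$ therefore have $Q$-weight at least $a^2M/(128p)$.

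For each $q$, these pairs are covered by the rectangles

$$\{i:D_i(z_q)\ge m+\tau/2\}\times\{k:D_k(z_q)\le m\},\qquad m\in\tfrac\tau2\mathbb Z\cap[-R,R].$$

There are at most $17\sqrt p/a$ of them. On each rectangle, $D_{ik}\ge\tau/2-2\varepsilon R\ge2h$ throughout $U_q$, because $\varepsilon\le a/(32\sqrt p)$. So (11) applies. The sum of $Z^q$ over a rectangle is at most $M\|Z^q\|_{\rm op}\le2\eta M$. Hence

$$\Gamma\eta\,\frac{a^2M}{128p}\le J\cdot\frac{17\sqrt p}a\cdot2\eta M.$$

This says $\Gamma\le4352\,p^{3/2}J/a^3$, which contradicts the definition of $\Gamma$.

*Case 2: $|V_0|\le aM/2$.* The sets $V_t$ decrease, $V_T$ is nonempty, and $2^T>M$. So $|V_t|\le2|V_{t+1}|$ for some $t<T$.

Each $\|D_i\|$ is attained at one of $2^d$ corners, with one of two signs. There are therefore a corner $v$ and a set $S\subset V_{t+1}$, with $|V_t|\le2^{p+1}|S|$, on which either $D_i(v)\ge\tau_{t+1}$ throughout or $D_i(v)\le-\tau_{t+1}$ throughout. We treat the first alternative. The second follows by transposing $Z^q$, since $Q^q$ is symmetric.

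Let $|z_q-v|_\infty\le1/(4T)$, $i\in S$ and $k\notin V_t$. Throughout $U_q$,

$$D_i-D_k\ge\frac R{2T}-R\Big(\frac1{4T}+\varepsilon\Big)\ge2\varepsilon R=2h.$$

Sum (11) over all such $q,i,k$. By (C1) and (C2), their $Q$-weight is at least $|S|(a-|V_t|/M)\ge a|S|/2$. For each $q$, the corresponding sum of $Z^q$ is

$$\mathbf 1_S^\top Z^q\mathbf 1-\mathbf 1_S^\top Z^q\mathbf 1_{V_t}\le2\eta\big(|S|+\sqrt{|S||V_t|}\big)\le2\eta|S|\big(1+2^{(p+1)/2}\big).$$

It follows that $\Gamma\le4J(1+2^{(p+1)/2})/a$, again a contradiction. This proves (9). ∎

#### A.2.2 Auxiliary Lemma

**Lemma 2.** *Conditionally on $\hat B$, with probability at least $1-\min(\alpha,1/L)$, we have $\|W^q-\mathbb EW^q\|_\star\le\eta$ for all $q$.*

*Proof.* We use the matrix Bernstein inequality (Tropp, 2012, Theorem 1.6). Let $Y_l$ be independent centered $M\times M$ matrices with $\|Y_l\|_{\rm op}\le b$. Suppose $\sum_l\mathbb EY_lY_l^\top$ and $\sum_l\mathbb EY_l^\top Y_l$ have operator norm at most $v$. Then

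$$\mathbb P\Big(\Big\|\sum_lY_l\Big\|_{\rm op}>\sqrt{2vu}+\tfrac23bu\Big)\le2Me^{-u}.$$

A vote with covariate $x$, outcome $y$ and $i_l=m$ contributes to $W^q$ the matrix

$$Y=y\,\mathbf 1\{x\in U_q\}\,\big(Ge_me_m^\top-e_me_m^\top G\big),\qquad G=G(x).$$

Its operator norm is at most $\sqrt{2N}$, and its row and column sums are at most $N$ in absolute value. After centering, all of these are at most $3N$.

Let $\bar D=\max_i\mathbb E\deg_i(x)$. Since $G_{mm}=0$, for a unit vector $w$ we have

$$\mathbb E|Y^\top w|^2\le\frac1M\,\mathbb E\sum_m\Big[\Big(\sum_iw_iG_{im}\Big)^2+w_m^2\deg_m\Big]\le\frac{2N\bar D}M,$$

by the Cauchy–Schwarz inequality. The same bound holds for $\mathbb E|Yw|^2$. The $i$th row sum and column sum each have second moment at most $M^{-1}\mathbb E[\deg_i+\deg_i^2]\le2N\bar D/M$.

Apply the matrix and scalar Bernstein inequalities with $v=2nN\bar D/M$. Outside an event of probability $6MJe^{-u}$,

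$$\|W^q-\mathbb EW^q\|_\star\le\sqrt{2vu}+2Nu\quad\text{for all }q.$$

The lower-tail Chernoff bound, applied to an index attaining $\bar D$, gives $n\bar D\le2F+8Nu$ outside an event of probability $e^{-u}$. Since $M\ge2$, this implies $\sqrt{2vu}\le3\sqrt{NFu/M}+4Nu$. ∎

### A.3 Proof of Theorem 3

Let $s=(8T\kappa)^{-\kappa}$, and take $a=c_0s$ for a small constant $c_0$. Then $1/a$, $1/\varepsilon$, $J$ and $\Gamma$ are all at most $C\log^CL$. For a large constant $C_0$, take

$$h=C_0\,\Gamma\varepsilon^{1-d}a^{-1/2}\,\delta\log L.$$

For $K$ large, the condition on $L$ ensures $h\le a\varepsilon/16$.

Work on the event of Theorem 1. There $\hat\theta_{ik}=\lambda\theta_{ik}+O(\delta\log L)$ uniformly, with $c\le\lambda\le C$, and the error is at most $h/2$. Work also on the event of Lemma 2. We show that the estimate is certified with $P^q=\mathbb EW^q$.

*The noise level.* As in Step 3 of A.1, Assumption 3 gives $N\le C(Mh+\log M)\le CLh\delta^2$. Lemma 1(i) gives $\mathbb E\deg_i\le CMh/a$. By Bernstein's inequality, $F\le C(LMh/a+N\log L)$ with probability at least $1-1/L$. Since $u\le C\log L$,

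$$\eta\le Ca^{-1/2}Lh\,\delta\log L.\tag{12}$$

*The weights.* For each unordered pair $\{i,k\}$, list the points of $X_{ik}$. For each corner, add one $s$-crossing within $|\cdot|_\infty$-distance $1/(8T)$ of it, if one exists. For each listed point, choose a center $z_q$ within distance $\varepsilon/2$, and add $1/((\kappa+2^d)M)$ to both $Q^q_{ik}$ and $Q^q_{ki}$. Then $\sum_qQ^q_{ik}\le1/M$. Assumption 4(a) gives (C2) when $c_0\le1/(\kappa+2^d)$.

*Condition (C3).* Let $D\perp\mathcal G(\hat B)$. Theorem 1 and the lower bound on the centered norm of $B$ give $\|\Pi D\|_2\le C\delta\log L\,\|D\|_2\le\frac12\|D\|_2$. The sum in Assumption 4(b) is unchanged when $\Pi D$ is subtracted from $D$. It is therefore at least $\|D\|_2^2/(2\kappa)$. Moving a crossing to its center changes $D_{ik}$ by at most $\varepsilon\|D_{ik}\|$. So the left side of (C3) is at least $(c-C\varepsilon^2)M\|D\|_2^2$, which suffices for small $c_0$.

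*Condition (C1).* Where $G_{ik}=1$, we have $\lambda\theta_{ki}\ge h/2$ and hence $b_k-b_i\ge ch$. By (10), all entries of $P^q$ are nonnegative.

If $Q^q_{ik}>0$, then $U_q$ contains a ball of radius $\varepsilon/2$ around an $s$-crossing of $i$ and $k$. At that crossing $|\hat\theta_{ki}|\le h/2$. Also $|\nabla\hat\theta_{ki}|\ge\lambda s-h/2\ge a$ for small $c_0$. Lemma 1(ii), (10) and (12) give

$$P^q_{ik}\ge\frac{cLh^2\varepsilon^{d-1}}M\ge\frac{\Gamma\eta}M\ge\Gamma\eta Q^q_{ik},$$

provided $C_0$ is large.

*Lengths.* The estimate is thus certified with probability at least $1-3/L$, and then $R=h/\varepsilon\le C\delta\log^CL$. Every unresolved pair has $|\theta_{ik}(x)|\le CR$, so

$$|\mathcal R_i(x)|-1\le\#\{k\ne i:|\theta_{ik}(x)|\le CR\}.$$

The first part of Assumption 3 bounds this by $C(MR+\log M)$. Its second part and Lemma 1(i) give $\mathrm{Len}\le CMR$. The exceptional event contributes at most $3M/L\le3M\delta$ to $\mathbb E[\mathrm{Len}]$. ∎

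### A.4 Proof of Theorem 4

By Assumption 3, at least half of the models satisfy $\sum_{k\ne i}\|\beta_i-\beta_k\|^{-1}\le2\kappa M$. Fix such an $i$. Obtain $B'$ from $B$ by raising the intercept of model $i$ by $\Delta>0$, and let $r_i'$ be its new rank function.

For (b), take $\Delta=c_1\delta$ with $c_1$ small, and let

$$A=\{x:\theta_i(x)\le\theta_k(x)\le\theta_i(x)+\Delta\text{ for some }k\ne i\}.$$

Define an alternative law that uses the BTL probabilities of $B'$ on $A$ and those of $B$ off $A$. Off $A$, the two arrays induce the same order, including ties. The alternative therefore satisfies Assumption 1 with $B'$.

Lemma 1(i) gives $\mu(A)\le\min(1,CM\Delta)$. A vote involves model $i$ with probability $2/M$. Two Bernoulli laws whose logits differ by $\Delta$ have Kullback–Leibler divergence at most $\Delta^2/8$. The divergence between the two laws of the whole sample is thus at most

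$$\frac{L\Delta^2}{4M}\min(1,CM\Delta)\le Cc_1^2.$$

For the last inequality, use the first entry of the minimum when $\sqrt{M/L}\ge L^{-1/3}$, and the second otherwise.

For (a), take $\Delta=c_1\sqrt{M/L}$, and let the alternative be the BTL law of $B'$. The divergence is at most $c_1^2/4$.

In both cases, Pinsker's inequality bounds the total variation distance by $1/4$ when $c_1$ is small. Fix $x$. Under the original law, the interval $\mathcal R_i(x)$ contains both $r_i(x)$ and $r_i'(x)$ with probability at least $1-2\alpha-1/4\ge1/4$. Hence

$$\mathbb E|\mathcal R_i(x)|-1\ \ge\ \tfrac14\,\#\{k:0<\theta_{ki}(x)\le\Delta\},$$

where intervals are nonempty, as in (4).

By Assumption 4(a) with $r=1/4$ and Lemma 1(ii), the integral of this count over $\mu$ is at least $cM\Delta$. The lemma applies because $\Delta\le2c_1$. Summing over the eligible models $i$ proves both parts. ∎

### A.5 Proof of Proposition 1

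Let $\nu$ be the sampling law and $\mathcal B$ its supporting ball. We use two standard facts about a class of sets of finite VC dimension (see Boucheron, Bousquet and Lugosi, 2005). With probability tending to one, every set $A$ in the class contains at most $C(M\nu(A)+\log M)$ sample points, and its empirical measure is within $C\sqrt{\log M/M}$ of $\nu(A)$.

*Assumption 3.* The first fact, applied to slabs, gives the counting bound. Since $p\ge2$, we have $\mathbb E\|\beta_1-\beta_2\|^{-1}<\infty$. The law of large numbers for U-statistics gives the other bound.

*Assumption 4(a).* Only differences of coefficients matter, so assume $\mathcal B$ is centered at the origin. Fix $\beta\in\mathcal B$, a corner $v$ and $r\le1/4$. Let $x=(1-r)v$ and $x'=(1-r/2)v$. The vectors $\bar x$ and $\bar x'$ make an acute angle of at least $cr$. If $\beta\ne0$, one of them, say $\bar x$, makes an angle of at least $cr/2$ with the line through $\beta$.

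The section $\{\beta'\in\mathcal B:\beta'(x)=\beta(x)\}$ is therefore a disc of radius at least $cr$, and this also holds for $\beta=0$. On the concentric disc of half the radius, $\beta'(x')$ varies by at least $cr^2$. That smaller disc contains a point with $|\beta'(x')-\beta(x')|\ge cr^2$, at distance at least $cr^2$ from the boundary of $\mathcal B$.

Move this point by a small multiple of $r^2$ in the appropriate direction $\pm\bar x$. We obtain a ball of radius $cr^2$ in $\mathcal B$ on which $(\beta'-\beta)(x)$ and $(\beta'-\beta)(x')$ have opposite signs and differ by at least $cr^2$. Every $\beta'$ in this ball has a $cr^2$-crossing with $\beta$ on the segment from $x$ to $x'$.

Each such ball has $\nu$-measure at least $cr^{2p}$. By the second VC fact, all of them contain at least $cr^{2p}M$ sample points, uniformly over $r\ge1/(8T)$. This gives 4(a) for large $\kappa$.

*Assumption 4(b).* For $w=(w_0,w')\in\mathbb R\times\mathbb R^d$, define

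$$H(w)=\big(|w'|/2-|w_0|\big)_+\,\Pi_{w^\perp},\qquad H(0)=0,$$

where $\Pi_{w^\perp}$ is the orthogonal projection onto $w^\perp$. This function is continuous. It is nonzero exactly on the open symmetric cone $\Omega=\{|w_0|<|w'|/2\}$. Let

$$e_M=\min\Big\{M^{-2}\sum_{i,k}D_{ik}^\top H(\beta_i-\beta_k)D_{ik}:\ D\perp\mathcal G(B),\ \|D\|_2=1\Big\}.$$

We show that $\liminf e_M>0$ whenever the empirical measures $\nu_M$ converge weakly to $\nu$, which happens almost surely.

For every $\beta\in\mathcal B$, the set $(\beta+\Omega)\cap\mathcal B$ has nonempty interior. So $A(\beta)=\int H(\beta-\beta')\,d\nu(\beta')$ is positive definite, uniformly by compactness. Its empirical version $A_M$ converges to $A$ uniformly.

Suppose $e_M\to0$ along a subsequence, with minimizers $D^M$. The associated Laplacians are positive semidefinite and uniformly bounded, so their values at $D^M$ tend to zero in $\|\cdot\|_2$. It follows that $\|D^M-(\varphi_M(\beta_i))_i\|_2\to0$, where

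$$\varphi_M(\beta)=A_M(\beta)^{-1}\frac1M\sum_kH(\beta-\beta_k)D_k^M.$$

These functions are uniformly bounded and equicontinuous. A further subsequence converges uniformly to a continuous $\varphi$. This limit has norm one in $L^2(\nu)$ and is orthogonal to every map $\beta\mapsto\gamma+\lambda\beta$. Its limiting quadratic form is zero. By continuity, $\varphi(\beta)-\varphi(\beta')$ is a multiple of $\beta-\beta'$ whenever $\beta-\beta'\in\Omega$.

Fix an interior point $\beta$. Choose short, linearly independent vectors $w_1,w_2$ with $w_1,w_2,w_1-w_2\in\Omega$, for instance with $w_2$ close to $2w_1$. Subtract a map $\beta'\mapsto\gamma+\lambda\beta'$ so that $\varphi$ vanishes at $\beta+w_1$ and $\beta+w_2$. At every point near $\beta$, the remainder is parallel to two independent vectors, and hence is zero. Thus $\varphi$ has the form $\gamma+\lambda\beta$ locally, and globally by connectedness. This contradicts its norm and orthogonality.

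So $\liminf e_M>0$ almost surely. By the Hewitt–Savage zero–one law, this limit is a nonrandom constant.

Finally, suppose $w=\beta_i-\beta_k\in\Omega$ and $|w'|\ge1/\kappa$. Let $X_{ik}$ consist of $x_0=-w_0w'/|w'|^2$ and the points $x_0+f_j/4$, where the $f_j$ form an orthonormal basis of $w'^\perp\subset\mathbb R^d$. Leave the other sets $X_{ik}$ empty. For $\kappa\ge\max(4,d)$, these $d$ points are $(1/\kappa)$-crossings. Their vectors $\bar x$ form a uniformly well-conditioned basis of $w^\perp$, so

$$\sum_{x\in X_{ik}}D_{ik}(x)^2\ge c\,D_{ik}^\top H(w)D_{ik}.$$

Pairs with $|w'|<1/\kappa$ contribute at most $2\|D\|_2^2/\kappa$ to the form defining $e_M$. Taking $\kappa$ large gives 4(b) with probability tending to one. ∎
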